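# Permutation Invariant Loss and Optimal Relative Loss Bounds for On-line Density Estimation with the Exponential Family

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line density estimation in which the algorithm must predict in every trial with a member of a given $d$-dimensional exponential family. For the Bernoulli, the forward algorithm of Azoury and Warmuth has three special properties. Its total loss does not depend on the order of the examples, its relative loss has the optimal leading term $\frac d2\ln T$, and it is a Bayes algorithm. We determine all regular exponential families in which some algorithm that learns has any one of these properties. The three answers coincide. The family must describe a sequence of $d$ coins, each tossed at most once, where an affine function of the earlier outcomes decides whether a coin is tossed. In these families the forward algorithm has all three properties. In every other family none of them can be achieved. Among discrete undirected graphical models, the families that qualify are exactly the decomposable ones.

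## 1 Introduction

Suppose we estimate the mean of a unit variance Gaussian with the *forward algorithm* of Azoury and Warmuth [AW99], started at zero. In trial $t$ it predicts with $\mu_t=(x_1+\dots+x_{t-1})/t$ and pays $(\mu_t-x_t)^2/2$. Its total loss is $1/2$ on the sequence $(0,1)$ and $5/8$ on the sequence $(1,0)$. The final parameter ignores the order of the examples, but the total loss does not.

The Bernoulli behaves differently. There the same algorithm, started at $1/2$, has a total loss that depends only on the numbers of zeros and ones. This loss exceeds that of the best off-line parameter by at most $\frac12\ln T+O(1)$. The predictions also agree with those of a Bayes algorithm.

Azoury and Warmuth end their paper by raising the problem of making the total loss *permutation invariant* in general. The problem is tied to their main goal of finding the best possible relative loss bounds. Their algorithms are *plug-in* algorithms, meaning that each prediction is a single member of the family. A Bayes algorithm predicts with a mixture. Its total loss is always permutation invariant, and with a smooth positive prior its relative loss is $\frac d2\ln T+O(1)$ away from the boundary of the family. The coefficient $d/2$ cannot be improved [Ris96, Grü07]. When can a plug-in algorithm do as well?

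We answer this for every regular exponential family in every dimension. Permutation invariance, the coefficient $d/2$, and agreement with a Bayes algorithm are each attainable exactly for the *coin families* defined in Section 2.2. These include multinomials, decomposable graphical models and random paths in acyclic graphs. No family with infinite support qualifies, and neither does the binomial with two tosses. The impossibility results apply to arbitrary plug-in algorithms, which may store all past examples.

## Overview of previous work

The closest results concern one-parameter families. Grünwald and de Rooij [GdR05] showed that on i.i.d. data from outside the family, the maximum likelihood plug-in algorithm pays $\frac12\ln T$ times a ratio of two variances. Grünwald and Kotłowski [GK10] extended the lower bound to all plug-in algorithms. Under a mild condition they concluded that the Bernoulli is the only one-parameter family in which such algorithms are optimal. Our Theorem 4.1 is the multivariate form of their bound and has a standard proof. The difficulty in higher dimensions is to find the families in which the bound costs nothing.

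Bartlett et al. [BGH+13] classified the one-parameter families in which sequential normalized maximum likelihood is permutation invariant. That is one particular algorithm, and it may predict outside the family. Lee and Toner [LT26] showed that order invariance of the *parameter* of a natural gradient algorithm forces an exponential family. We ask for invariance of the *loss*, which is far more restrictive. General conditions for a prediction rule to be exchangeable appear in [FLR00].

With a conjugate prior, the *mean* of the Bayes prediction is an average of the examples in every family [DY79]. That the whole Bayes prediction stays in the model is known for Bayesian networks and decomposable models with suitable Dirichlet priors [CH92, DL93]. Our positive results are this familiar calculation. The converses are our contribution.

Coin families are special staged tree models [SA08], and their supports are the vertex sets of 0/1 polytopes of the type studied by Nakajima [Nak85]. Models with a rational maximum likelihood estimator are studied in [Huh14, DMS21]. One step of our Lemma 6.4 is a special case of Huh's theorem that such estimators factor into linear forms.

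## Outline

Section 2 sets up the problem and states the main theorem. Section 3 treats coin families and gives examples. Section 4 shows that optimal relative loss forces a condition on the variance function, which we call affine leverage. Section 5 derives the same condition from permutation invariance and from agreement with Bayes. Section 6 shows that only coin families satisfy it. We conclude in Section 7.

## 2 Exponential Families and On-line Algorithms

Let $\nu$ be a Borel measure on $\mathbf R^d$ whose support $X$ lies in no hyperplane, and let
$$G(\theta)=\ln\int e^{\theta\cdot x}\,d\nu(x).$$
We assume that the family is *regular*, that is, $\Theta=\{\theta:G(\theta)<\infty\}$ is nonempty and open. The distribution $P_\theta$ has density $e^{\theta\cdot x-G(\theta)}$ with respect to $\nu$.

We use the following standard facts [BN78]. The gradient $g=\nabla G$ is an analytic diffeomorphism from $\Theta$ onto the interior $\mathbf M$ of the convex hull of $X$. Its inverse is $f=\nabla F$, where $F$ is the convex conjugate of $G$. The distribution $P_{f(\mu)}$ has mean $\mu$ and a positive definite covariance $V(\mu)$, and $\nabla^2F=V^{-1}$. The Bregman divergences satisfy
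$$\Delta_G(\theta,f(\mu))=\Delta_F(\mu,g(\theta))=G(\theta)+F(\mu)-\theta\cdot\mu .$$

The loss in trial $t$ is $L_t(\theta)=G(\theta)-\theta\cdot x_t$, where $x_t\in X$. A *plug-in algorithm* chooses $\theta_t\in\Theta$ as a measurable function of $x_1,\dots,x_{t-1}$. We write $\mu_t=g(\theta_t)$. The *relative loss* is
$$\sum_{t=1}^T L_t(\theta_t)-\inf_\theta\sum_{t=1}^T L_t(\theta).$$
The algorithm is *permutation invariant* if for every $T$ its total loss is a symmetric function on $X^T$.

An algorithm that never changes its parameter is trivially permutation invariant, so we need a minimal requirement. The algorithm *learns* if there is a nonempty open set $U\subseteq\Theta$ such that for each $\theta\in U$, on i.i.d. examples from $P_\theta$,
$$\mathbb E\sum_{t=1}^T\big(L_t(\theta_t)-L_t(\theta)\big)=o(T).\tag{2.1}$$
Any sublinear relative loss bound implies this.

For $a>0$ and $\mu_1\in\mathbf M$, the *averaging algorithm* is
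$$\mu_{t+1}=\frac{a\mu_1+x_1+\dots+x_t}{a+t}.\tag{2.2}$$
Here $a$ is $\eta_1^{-1}$ in the notation of [AW99]. The choice $a=1$ gives the forward algorithm for an unregularized off-line comparator.

None of these notions is affected by an affine change of coordinates or by replacing $\nu$ with a multiple of a member of the family.

### 2.1 Leverage

Write $\bar x=(1,x)\in\mathbf R^{d+1}$, and let $'$ denote transposition. A set or sample is *spanning* if it lies in no hyperplane. A function $h$ is *affine on $X$* if it agrees on $X$ with an affine function. Equivalently,
$$\sum_i u_ih(y_i)=0\quad\text{for every finite relation }\sum_i u_i\bar y_i=0\text{ with }y_i\in X.\tag{2.3}$$
This property is preserved under pointwise limits.

The *leverage* of $x$ at $\mu$ is
$$\ell_\mu(x)=(x-\mu)'V(\mu)^{-1}(x-\mu).$$
The family has *affine leverage* if $\ell_\mu$ is affine on $X$ for every $\mu\in\mathbf M$. By (2.3) and analyticity, it suffices that this holds on an open set of $\mu$. If it fails for one $\mu$, it fails for almost every $\mu$.

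**Lemma 2.1** *If $\ell_\mu$ is not affine on $X$, then there are distributions $P^+$ and $P^-$ on $X$, with mean $\mu$ and finite spanning supports, such that $\mathbb E_{P^+}\ell_\mu>d>\mathbb E_{P^-}\ell_\mu$.*

**Proof:** The graph $\{(x,\ell_\mu(x)):x\in X\}$ lies in no hyperplane of $\mathbf R^{d+1}$. Its mean under $P_{f(\mu)}$ is $(\mu,d)$, which is therefore interior to its convex hull. So are the points $(\mu,d\pm\epsilon)$ for small $\epsilon$. An interior point is a finite convex combination of points of the graph, and any prescribed finite set of points can be given positive weight. □

Thus affine leverage says that $\operatorname{tr}(V(\mu)^{-1}\operatorname{Cov}_P)=d$ for all finitely supported $P$ on $X$ with mean $\mu\in\mathbf M$. In statistical terms, Takeuchi's correction for misspecification [Tak76] always equals the number of parameters.

### 2.2 Coin Families and the Main Theorem

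Start with a single point $X_0$. For $i=1,\dots,d$, choose an affine function $e_i$ of $x^1,\dots,x^{i-1}$ that takes only the values $0$ and $1$ on $X_{i-1}$ and is not identically zero there. Put
$$X_i=\{(x,x^i):\ x\in X_{i-1},\ x^i\in\{0,1\},\ x^i\le e_i(x)\}.$$
Superscripts denote coordinates. The condition $e_i=1$ means that coin $i$ is tossed, and $x^i=1$ means that it is tossed and shows heads.

A family is a *coin family* if, in suitable affine coordinates, it is generated by the counting measure on such a set $X_d$.

**Theorem 2.2** *For a regular exponential family of dimension $d$, the following are equivalent.*

*(a) Some plug-in algorithm that learns is permutation invariant.*

*(b) Some plug-in algorithm has relative loss at most $(\frac d2+o(1))\ln T$, uniformly on $X^T$.*

*(c) Some prior on $\Theta$ whose support has an interior point has all its predictive distributions in the family.*

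*(d) The family has affine leverage.*

*(e) The family is a coin family.*

Section 3 shows that (e) implies (a), (b) and (c). Sections 4 and 5 show that each of these implies (d). Section 6 shows that (d) implies (e).

## 3 Density Estimation with a Coin Family

Giving coin $i$ the bias $q_i\in(0,1)$ produces the distribution
$$P(x)=\prod_{i=1}^d q_i^{\,x^i}(1-q_i)^{\,e_i(x)-x^i}.\tag{3.1}$$
Its logarithm is affine, so it belongs to the family. Its mean is determined recursively by $\mu^i=q_i\,e_i(\mu)$. Conversely, $0<\mu^i<e_i(\mu)$ for every $\mu\in\mathbf M$. Hence the member with mean $\mu$ is (3.1) with
$$q_i=\mu^i/e_i(\mu).\tag{3.2}$$

**Theorem 3.1** *In a coin family every averaging algorithm is a Bayes algorithm and is permutation invariant. The forward algorithm, started at the mean of the fair coins, has relative loss at most $\frac d2\ln T+O(1)$ on all sequences. Another plug-in algorithm has relative loss at most $\frac d2\ln T+d\ln2$.*

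**Proof:** Suppose that so far coin $i$ has been tossed $n_i$ times and has shown $h_i$ heads. Since $e_i$ is affine, (2.2) and (3.2) give
$$q_i=\frac{\alpha_i+h_i}{\alpha_i+\beta_i+n_i},\qquad \alpha_i=a\mu_1^i,\quad\beta_i=a\big(e_i(\mu_1)-\mu_1^i\big).$$
Put independent Beta$(\alpha_i,\beta_i)$ priors on the biases. They remain independent under the posterior, and (3.1) has degree at most one in each of them. So the Bayes prediction is (3.1) at the posterior means, which are the $q_i$ above. With $\mathrm B$ the Beta function, the total loss is
$$-\sum_{i=1}^d\ln\frac{\mathrm B(\alpha_i+h_i,\ \beta_i+n_i-h_i)}{\mathrm B(\alpha_i,\beta_i)}.$$
This is permutation invariant.

The same calculation gives a plug-in algorithm for any positive $\alpha_i,\beta_i$. The off-line loss also splits over the coins. For $\alpha_i=\beta_i=\frac12$, each coin contributes at most $\frac12\ln T+\ln2$ to the relative loss [KT81, WST95]. This proves the last claim.

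For the forward algorithm in the statement, $\alpha_i=\beta_i\le\frac12$. The Beta$(\alpha_i,\alpha_i)$ density is then at least $\pi/\mathrm B(\alpha_i,\alpha_i)$ times the Beta$(\frac12,\frac12)$ density. This adds only a constant to the bound. □

### 3.1 Examples

A choice among $r$ alternatives takes $r-1$ coins, tossed in turn until one shows heads. So the multinomial is a coin family.

For source-to-sink paths in a directed acyclic graph, make such a choice at each vertex, in topological order. Whether the path visits a vertex is the sum of the indicators of its incoming edges, and this is affine.

For a decomposable graphical model on finite variables, order the variables so that the earlier neighbors of each form a clique. Use one multinomial choice for each configuration of that clique. The indicator of the configuration is affine in the earlier statistics, so this is a coin family. Conversely, (3.2) shows that a coin family has a rational maximum likelihood estimator. A discrete undirected graphical model has such an estimator only if it is decomposable [GMS06]. Thus each of (a), (b) and (c) characterizes decomposability.

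The Gaussian, Gamma and Poisson are not coin families, since their supports are infinite. The binomial on $\{0,1,2\}$ is not one either, although its estimator is rational. Nor is the family of $2\times2$ tables with a fixed odds ratio other than one, since it does not contain the uniform distribution.

## 4 Density Estimation without Affine Leverage

In this section $\ell_\mu$ is not affine on $X$, and $P^\pm$ are as in Lemma 2.1. Put $d^\pm=\mathbb E_{P^\pm}\ell_\mu$, so that $d^+>d>d^-$.

We use the van Trees inequality [VT68, GL95]. Let a parameter $m$ have a smooth, compactly supported prior density with finite Fisher information matrix $J$. Let $\hat m$ be any estimate based on $n$ i.i.d. observations from a smooth positive model on a finite set, with Fisher information $I(m)$. Then
$$\mathbb E(\hat m-m)(\hat m-m)'\succeq\big(n\,\mathbb EI(m)+J\big)^{-1}.$$

**Theorem 4.1** *Every plug-in algorithm has relative loss at least $(d^+/2-o(1))\ln T$ on some sequence from the finite support of $P^+$. This remains true if the algorithm knows $T$, and it holds in expectation if the algorithm is randomized.*

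**Proof:** For $m$ near $\mu$, let $Q_m$ be the exponential tilt of $P^+$ with mean $m$, and let $W(m)$ be its covariance. Its Fisher information is $W(m)^{-1}$. Use the norm $\|v\|^2=v'V(\mu)^{-1}v$. Given $\epsilon\in(0,1)$, choose $r$ so small that on the ball of radius $3r$ about $\mu$,
$$V(m)^{-1}\succeq(1-\epsilon)V(\mu)^{-1},\qquad W(m)^{-1}\preceq(1+\epsilon)W(\mu)^{-1}.$$
Draw $m$ from a prior as above, supported in the ball of radius $r$. Then draw the examples i.i.d. from $Q_m$.

The expectation of $L_t(\theta_t)-L_t(f(m))$ is $\mathbb E\,\Delta_F(m,\mu_t)$. Let $\hat m_t$ be the projection of $\mu_t$ onto the ball of radius $r$. With $v=\mu_t-m$,
$$\Delta_F(m,\mu_t)=\int_0^1\rho\,v'V(m+\rho v)^{-1}v\,d\rho\ \ge\ \frac{1-\epsilon}2\min(\|v\|,2r)^2\ \ge\ \frac{1-\epsilon}2\|\hat m_t-m\|^2.$$
By the van Trees inequality,
$$\mathbb E\|\hat m_t-m\|^2\ge\operatorname{tr}\Big(V(\mu)^{-1}\big((t-1)(1+\epsilon)W(\mu)^{-1}+J\big)^{-1}\Big)=\frac{d^++o(1)}{(1+\epsilon)\,t}.$$
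Now sum over $t$ and let $\epsilon\to0$. □

Thus (b) implies (d). The comparator $f(m)$ stays in a compact set, so the bound also holds against the regularized off-line algorithm of [AW99].

For the averaging algorithms we can also measure the effect of reordering.

**Theorem 4.2** *For every averaging algorithm and every even $T$, there are two orderings of the same $T$ examples whose total losses differ by $\frac12(d^+-d^-)\ln T+O(1)$.*

**Proof:** Lemma 3.1 of [AW99] states that
$$\sum_{t=1}^TL_t(\theta_t)=\sum_{t=1}^T(a+t)\Delta_F(\mu_{t+1},\mu_t)+aF(\mu_1)-(a+T)F(\mu_{T+1}).$$
Only the sum on the right depends on the order.

Form two blocks of length $T/2$, one for $P^+$ and one for $P^-$. Arrange each so that in every prefix of length $n$ the counts are within $O(1)$ of $nP^\pm$. Whichever block comes first, $\mu_t=\mu+O(1/t)$, and $\mu_t$ stays in a fixed compact subset of $\mathbf M$. By Taylor expansion, term $t$ of the sum is $\ell_\mu(x_t)/(2t)+O(1/t^2)$. Summation by parts shows that the first block contributes $\frac12d^\pm\ln T+O(1)$. The second block contributes $O(1)$. □

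## 5 Relationship to Bayes

We now show that no other algorithm that learns can remove the dependence on the order. Define the open convex cone
$$C=\{\tau\bar\mu:\ \tau>0,\ \mu\in\mathbf M\}.$$
It contains $\sum_t\bar x_t$ for every spanning sample, and $C+r\bar y\subseteq C$ for $y\in X$ and $r\ge0$. For a nonzero finite measure $\Pi$ on $\Theta$, put
$$\xi(\theta)=(-G(\theta),\theta),\qquad\varphi(s)=\ln\int e^{\xi(\theta)\cdot s}\,d\Pi(\theta),\qquad\Phi(\tau\bar m)=\tau F(m).$$
For $s=\tau\bar m$ we have
$$\xi(\theta)\cdot s=\Phi(s)-\tau\Delta_G(\theta,f(m)).\tag{5.1}$$
Hence $\varphi$ is finite, smooth and convex on $C$. Its derivatives at $s$ are the cumulants of $\xi$ under the posterior, which is proportional to $e^{\xi\cdot s}\,d\Pi$. After a spanning sample with $s=\sum_t\bar x_t$, the predictive density is $\exp(\varphi(s+\bar y)-\varphi(s))$. This is continuous in $y$, so the next lemma shows that (c) implies (d).

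**Lemma 5.1** *Suppose that the support of $\Pi$ contains a nonempty open set $U\subseteq\Theta$. Suppose also that $y\mapsto\varphi(\sum_t\bar x_t+\bar y)$ is affine on $X$ for every spanning sample. Then the family has affine leverage.*

**Proof:** Fix $\mu\in g(U)$ and a relation $\sum_iu_i\bar y_i=0$, and put $S=\sum_iu_i\bar y_i\bar y_i'$. Direct differentiation gives $\bar y'\nabla^2\Phi(\bar\mu)\bar y=\ell_\mu(y)$. By (2.3) it suffices to show that $\operatorname{tr}(S\nabla^2\Phi(\bar\mu))=0$.

Add points $y_i$ with $u_i=0$ until $\bar\mu$ is interior to the cone generated by the $\bar y_i$. Let $K$ be a closed ball about $\bar\mu$ inside that cone, so small that $m\in g(U)$ for all $\tau\bar m\in K$. Let $K_0$ be the concentric ball of half the radius.

The points $f(m)$ that arise from $K$ form a compact subset of $U$. Balls of any fixed radius about them therefore have $\Pi$-mass bounded below. By (5.1),
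$$\varphi_N(s):=\varphi(Ns)/N\to\Phi(s)\quad\text{uniformly on }K.\tag{5.2}$$

Fix $\epsilon\in(0,1)$. By strict convexity, $\Delta_G(\theta,f(m))$ is bounded away from zero on the set where $|\xi(\theta)-\xi(f(m))|>\epsilon$. It also grows at least linearly in $|\theta|$, so that $|\xi(\theta)|=O(1+\Delta_G(\theta,f(m)))$. By (5.1), the integral of $1+|\xi|^3$ over this set, under the posterior at $N\tau\bar m$, is $O(e^{-cN})$ for some $c>0$, uniformly over $K$.

In particular, for large $N$ the posterior mean of $\xi$ is within $2\epsilon$ of $\xi(f(m))$. Write $v=\operatorname{tr}\nabla^2\varphi$ for the total posterior variance. Throughout $NK$,
$$\mathbb E|\xi-\mathbb E\xi|^3\le3\epsilon\,v+O(e^{-cN}).\tag{5.3}$$
The left side bounds the third derivatives of $\varphi$ and the gradient of $v$. By Gronwall's inequality, over a bounded distance $v$ changes by at most a constant factor independent of $\epsilon$, up to an additive $O(e^{-cN})$.

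Now let $s\in NK_0$. Write $s=\sum_ir_i\bar y_i$ with $r_i\ge0$, and put $s^*=\sum_i(\lfloor r_i\rfloor+1)\bar y_i$. Then $s^*$ comes from a spanning sample and is within a bounded distance of $s$. By hypothesis,
$$\sum_iu_i\,\varphi(s^*+\bar y_i)=0.$$
Expand each term about $s$. Since $\sum_iu_i=0$ and $\sum_iu_i\bar y_i=0$, the constant and linear terms cancel, and the quadratic terms add up to $\frac12\operatorname{tr}(S\nabla^2\varphi(s))$. We bound the remainders by (5.3) and rescale. This gives, on $K_0$,
$$|\operatorname{tr}(S\nabla^2\varphi_N)|\le c_1\epsilon\operatorname{tr}\nabla^2\varphi_N+O(Ne^{-cN}),$$
where $c_1$ depends on neither $\epsilon$ nor $N$.

Integrate against a smooth function $\psi\ge0$ supported in $K_0$. Move both derivatives onto $\psi$ and use (5.2). In the limit,
$$\Big|\int\psi\operatorname{tr}(S\nabla^2\Phi)\Big|\le c_1\epsilon\int\psi\operatorname{tr}\nabla^2\Phi .$$
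Since $\epsilon$ and $\psi$ are arbitrary, $\operatorname{tr}(S\nabla^2\Phi(\bar\mu))=0$. □

**Theorem 5.2** *If a permutation invariant plug-in algorithm learns, then the family has affine leverage.*

**Proof:** Generate an infinite sequence by drawing each $x_t$ from the algorithm's own prediction $P_{\theta_t}$. The law $Q_T$ of the first $T$ examples has density $\exp(-\sum_tL_t(\theta_t))$ with respect to $\nu^T$. This density is symmetric, so the sequence is exchangeable. By de Finetti's theorem it is i.i.d. given a random distribution $P$. By martingale convergence, $P_{\theta_t}\to P$ weakly, almost surely.

We claim that any weak limit $P$ of members of the family either belongs to the family or is supported on a hyperplane. Pass to a subsequence and consider three cases.

1. If $\theta_t\to\theta\in\Theta$, then $P=P_\theta$.
2. If $\theta_t$ tends to a boundary point of $\Theta$, then $G(\theta_t)\to\infty$ by regularity and Fatou's lemma. The mass of every ball then tends to zero, which is impossible.
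3. Otherwise $|\theta_t|\to\infty$ and $\theta_t/|\theta_t|\to u$. If $x,y\in X$ and $u\cdot x<u\cdot y$, then a small ball about $x$ has vanishing mass relative to a small ball about $y$. So $P$ is supported where $u\cdot x$ is maximal.

Let $\Pi$ be the sub-probability law of the parameter of $P$ on the event that $P$ belongs to the family. A distribution on a hyperplane never produces a spanning sample. Hence, on spanning samples, $Q_T$ coincides with $\int P_\theta^T\,d\Pi(\theta)$.

Next we show that the open set $U$ of (2.1) lies in the support of $\Pi$. Suppose that $\theta\in U$ does not. Then there are $c>0$ and a neighborhood of $g(\theta)$ such that, for all $m$ in the neighborhood and all $\tilde\theta$ in the support,
$$\Delta_G(\tilde\theta,f(m))\ge\Delta_G(\theta,f(m))+c.$$
Let $\mathcal A$ be the set of spanning samples whose average lies in this neighborhood. By (5.1) we have $Q_T(\mathcal A)\le e^{-cT}$, while $P_\theta^T(\mathcal A)\to1$. The left side of (2.1) is the relative entropy of $P_\theta^T$ with respect to $Q_T$. It is therefore at least $cT\,P_\theta^T(\mathcal A)-\ln2$, which contradicts (2.1).

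Finally, comparing the densities of $Q_{T+1}$ and $Q_T$ gives
$$\varphi\Big(\sum_t\bar x_t+\bar y\Big)-\varphi\Big(\sum_t\bar x_t\Big)=\theta_{T+1}\cdot y-G(\theta_{T+1})$$
for almost every spanning sample and almost every $y$. By continuity, first in $y$ and then in the sample, the left side is affine on $X$ for every spanning sample. Lemma 5.1 now applies. □

## 6 The Families with Affine Leverage

It remains to show that (d) implies (e). We assume affine leverage in Sections 6.1 and 6.2. We first find a quantity that is conserved when one example is repeated. It forces the support to be finite and yields a product formula for the probabilities. From that formula we then remove one coin at a time.

### 6.1 A Conserved Quantity

For $s=\tau\bar\mu\in C$, let $\lambda_s=(\ln\tau-G(f(\mu)),\,f(\mu))$. Then
$$s=\int\bar y\,e^{\lambda_s\cdot\bar y}\,d\nu(y),\qquad\text{and we put}\qquad H(s)=\int\bar y\bar y'\,e^{\lambda_s\cdot\bar y}\,d\nu(y).$$
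The Jacobian of $s\mapsto\lambda_s$ is $H(s)^{-1}$. Taking a Schur complement gives
$$\det H(s)=\tau^{d+1}\det V(\mu),\qquad\bar y'H(s)^{-1}\bar y=\frac{1+\ell_\mu(y)}\tau.\tag{6.1}$$

**Lemma 6.1** *For each $x\in X$, the function $e^{\lambda_s\cdot\bar x}/\det H(s)$ is constant along every line segment in $C$ with direction $\bar x$.*

**Proof:** By (6.1) and affine leverage, at each $s$ there is a vector $\kappa$ with $\bar y'H^{-1}\bar y=\kappa\cdot\bar y$ on $X$. In direction $\bar x$, the derivative of $\lambda_s\cdot\bar x$ is $\bar x'H^{-1}\bar x=\kappa\cdot\bar x$. The derivative of $\ln\det H$ is
$$\int(\bar y'H^{-1}\bar y)(\bar y'H^{-1}\bar x)\,e^{\lambda_s\cdot\bar y}\,d\nu(y)=\kappa'HH^{-1}\bar x=\kappa\cdot\bar x.$$
The two derivatives agree. □

**Lemma 6.2** *The set $X$ is finite, and each of its points is a vertex of its convex hull.*

**Proof:** We may assume that $\nu$ is a probability measure with mean $0$ and covariance $I$. Then $\ell_0(y)=|y|^2$ is affine on $X$, so $X$ lies on a sphere. Hence $X$ is bounded and all its points are extreme.

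Fix $x\in X$ and $\tau>1$. Put $\mu=(1-1/\tau)x$ and $\theta=f(\mu)$, so that $\tau\bar\mu=\bar0+(\tau-1)\bar x$. Lemma 6.1 and (6.1) give
$$\theta\cdot x-G(\theta)=\ln\det\big(\tau V(\mu)\big).$$
The function $y\mapsto|y-x|^2$ is affine on $X$. It vanishes at $x$ and has mean $d+|x|^2$ under $\nu$. Therefore
$$\operatorname{tr}V(\mu)\le\mathbb E_{P_\theta}|y-x|^2=(d+|x|^2)/\tau.\tag{6.2}$$
Since $\ln\det A\le\operatorname{tr}A-d$ for positive definite $A$, we get $\theta\cdot x-G(\theta)\le|x|^2$.

The monotonicity of $g$ gives $\theta\cdot\mu\ge0$, and so $\theta\cdot\mu\le\theta\cdot x$. Thus the relative entropy of $P_\theta$ with respect to $\nu$, which is $\theta\cdot\mu-G(\theta)$, is at most $|x|^2$. By (6.2), $P_\theta$ tends weakly to the unit mass at $x$ as $\tau\to\infty$. Lower semicontinuity of relative entropy now gives $\nu(\{x\})\ge e^{-|x|^2}$. As $X$ is bounded, it is finite. □

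### 6.2 A Product Formula

We call $p_x=\nu(\{x\})e^{\lambda\cdot\bar x}$, for $\lambda\in\mathbf R^{d+1}$, the *weights* of the family. They are not normalized. We regard them as functions of $s=\sum_xp_x\bar x\in C$.

**Lemma 6.3** *Each $p_x$ is a rational function of $s$.*

**Proof:** We use induction on $d$. For $d=0$ there is one point and its weight is $s$. Let $d\ge1$ and put $R_x=\det H/p_x$. Since the weights sum to $\tau$,
$$p_x=\tau\,\frac{1/R_x}{\sum_y1/R_y}.$$
So it suffices to show that each $R_x$ is rational.

Translate so that $x=0$, and write $s=(\tau,\sigma)$. By Lemma 6.1, $R_x$ is an analytic function of $\sigma$ alone.

Since $0$ is a vertex, the polyhedron $\{w:w\cdot y\ge1\text{ for all }y\in X\setminus\{0\}\}$ is nonempty. It contains no line, so it has a vertex $w$. The set $Y=\{y\in X:w\cdot y=1\}$ then spans $\mathbf R^d$ linearly. The restriction of $\nu$ to $Y$ generates a family of dimension $d-1$, in which $y$ itself plays the role of $\bar y$. For $\beta\in\mathbf R^d$, its versions of $s$ and $H$ are
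$$\sigma_Y=\sum_{y\in Y}\nu(\{y\})e^{\beta\cdot y}\,y,\qquad H_Y=\sum_{y\in Y}\nu(\{y\})e^{\beta\cdot y}\,yy'.$$

On $X$ take the weights $p_y=\nu(\{y\})e^{\beta\cdot y}\epsilon^{\,w\cdot y-1}$ and let $\epsilon\to0$. Then $p_0\to\infty$, $\sigma\to\sigma_Y$, and
$$H=\begin{pmatrix}p_0+O(1)&O(1)\\O(1)&H_Y+o(1)\end{pmatrix}.$$
It follows that $\bar y'H^{-1}\bar y\to y'H_Y^{-1}y$. So the family on $Y$ has affine leverage, and by induction $\det H_Y$ is a rational function of $\sigma_Y$.

It also follows that $R_x\to\det H_Y$. The point $\sigma_Y$ is interior to the cone generated by $Y$, so $(\tau,\sigma_Y)\in C$ for large $\tau$. By continuity, $R_x(\sigma_Y)=\det H_Y$. As $\beta$ varies, $\sigma_Y$ fills an open set. Thus $R_x$ agrees with a rational function on an open set, and by analyticity everywhere. □

Call $E\subseteq X$ an *event* if its indicator is affine on $X$. We write $1_E$ also for the affine extension, and put $p(E)=\sum_{x\in E}p_x$.

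**Lemma 6.4** *There are integers $k_E$, indexed by the nonempty events, such that all weights of the family satisfy*
$$p_x=\prod_{E\ni x}p(E)^{k_E}\qquad\text{for all }x\in X.\tag{6.3}$$

**Proof:** The rational functions $p_x(s)$ are homogeneous, so their irreducible factors are homogeneous. Let $\gamma$ range over the distinct factors that occur, and let $o_\gamma(x)$ be the exponent of $\gamma$ in $p_x$. Taking the gradient of $\ln p_x$ gives
$$H^{-1}\bar x=\sum_\gamma o_\gamma(x)\,\nabla\gamma/\gamma.$$
The functions $\nabla\gamma/\gamma$ are linearly independent, and the left side is linear in $\bar x$. Hence $o_\gamma(x)=b_\gamma\cdot\bar x$ for some $b_\gamma\ne0$, and $H^{-1}=\sum_\gamma(\nabla\gamma)b_\gamma'/\gamma$.

Since $H^{-1}$ is symmetric, $\gamma$ divides every entry of $(\nabla\gamma)b_\gamma'-b_\gamma(\nabla\gamma)'$. These entries have lower degree than $\gamma$, so they vanish. Thus $\gamma$ is a polynomial in $b_\gamma\cdot s$. Being homogeneous and irreducible, it is a multiple of $b_\gamma\cdot s$.

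Let $k$ be the exponent of $\gamma$ in the rational function $\det H$, and suppose that $b_\gamma\cdot\bar x\ne0$. The function $R_x=\det H/p_x$ is invariant under translation along $\bar x$. If $\gamma$ occurred in $R_x$, then so would infinitely many distinct translates of $\gamma$. Hence $o_\gamma(x)=k$.

So $o_\gamma=k\,1_E$ for a nonempty event $E$, and $b_\gamma\cdot s=k\,p(E)$. Put $k_E=k$ for these events and $k_E=0$ for all others. This proves (6.3) up to a constant factor depending on $x$. Since $x$ is a vertex, we can let $p$ tend to the unit mass at $x$. This shows that the factor is one. □

### 6.3 Finding the Last Coin

From here on we assume only that $X$ is finite, that $d\ge1$, and that (6.3) holds. This property passes to the points on a facet of the convex hull, by letting all other weights tend to zero.

**Facet events.** Let the weights off a facet tend to zero while those on it stay fixed. For $x$ off the facet, (6.3) shows that some event containing $x$ misses the facet. Its affine indicator vanishes on the facet, so the event consists of all points off the facet. We call it a *facet event*. This has three consequences.

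1. The convex hull of $X$ is defined by the inequalities $1_A\ge0$, where $A$ ranges over the facet events.
2. A point of the hull belongs to $X$ exactly when every such $1_A$ is $0$ or $1$ at it. Every such point is a vertex.
3. The facet events are exactly the minimal nonempty events.

The second holds because the functions $1_A$ separate points and lie between $0$ and $1$ on the hull. The third holds because a nonnegative affine function on a polytope is a nonnegative combination of the facet functions, and an affine function that vanishes on a facet is a multiple of that facet's function.

**Polynomials.** By (6.3), $\ln p_x$ is affine on $X$. So we may take $\nu$ to be the counting measure. Using $d$ of the facet functions as coordinates places $X$ in $\{0,1\}^d$. The differences of points of $X$ therefore generate a lattice. Choose coordinates so that this lattice is $\mathbf Z^d$ and $0\in X$. Every $1_E$ is then integer valued on $\mathbf Z^d$.

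For $S\subseteq X$ let $Z_S=\sum_{x\in S}z^x$. This is an element of the ring of real Laurent polynomials in $z_1,\dots,z_d$, which has unique factorization. Take the weights $z^x$ with $z>0$, multiply those in an event $E$ by $\epsilon$, and let $\epsilon\to0$ in (6.3). Comparing leading terms gives, for $x\in E$,
$$\sum_{D:\,x\in D\subseteq E}k_D=1,\qquad z^x=\prod_{D:\,x\in D\subseteq E}Z_D^{k_D}\prod_{D:\,x\in D\not\subseteq E}Z_{D\setminus E}^{k_D}.\tag{6.4}$$
In particular $k_A=1$ for every facet event $A$. We call $E$ a *junction* if $k_E\ne0$ and $E$ is not a facet event.

The *width* of an affine function on a polynomial is its maximum minus its minimum over the exponents. Widths add when polynomials are multiplied. An event $D$ *varies* on a polynomial if $1_D$ has positive width on it. By the *factors* of $Z_E$ we mean its irreducible factors, listed with multiplicity. The widths of $1_D$ are integers, and its width on $Z_E$ is at most one. This gives two rules.

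**(R1)** An event that is not constant on $E$ varies on exactly one factor of $Z_E$. An event that is constant on $E$ varies on none.

**(R2)** If $A$ and $D$ vary on different factors of $Z_E$, then $A\not\subseteq D$. Indeed, $1_A-1_D$ then has width two on $Z_E$.

**Lemma 6.5** *Every junction $E$ contains two events that vary on different factors of $Z_E$.*

**Proof:** Choose a facet event $A\subsetneq E$ and a point $x\in E$. Let $\pi$ be the factor of $Z_E$ on which $A$ varies. In the product in (6.4), the polynomial $Z_E$ has a nonzero exponent, while the left side is a unit. So $\pi$ divides another polynomial in the product.

It cannot divide any $Z_{D\setminus E}$, because $1_A$ vanishes on $D\setminus E$. Hence $\pi$ divides $Z_D$ for a nonempty event $D\subsetneq E$. Then $D$ does not vary on $\pi$. By (R1) it varies on another factor of $Z_E$. □

**Lemma 6.6** *The convex hull of $X$ has an edge on which every junction is constant.*

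**Proof:** If there are no junctions, take any edge. Otherwise let $\dim\pi$ denote the dimension of the Newton polytope of $\pi$, that is, of the convex hull of its exponents. Choose a junction $E$ and a factor $\pi$ of $Z_E$ with $\dim\pi$ as small as possible. We claim that no junction varies on $\pi$.

Suppose that the junction $D$ does. By Lemma 6.5, there are two factors of $Z_D$ on each of which some event contained in $D$ varies. By (R1), $E$ varies on at most one of them. So there are a factor $\rho$ of $Z_D$ and an event $A\subseteq D$ such that $A$ varies on $\rho$ and $E$ does not.

The set $D\cap E$ is nonempty, since $D$ varies on $\pi$. Keeping only the terms that maximize a given affine function is a multiplicative operation on polynomials. Applied to $Z_D$ with the function $1_E$, it produces $Z_{D\cap E}$ and leaves $\rho$ unchanged. Hence $\rho$ divides $Z_{D\cap E}$. Applied to $Z_E$ with the function $1_D$, it gives
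$$Z_{D\cap E}=\pi^+\cdot(Z_E/\pi),$$
where $\pi^+$ is the part of $\pi$ that is kept.

We have $\dim\pi^+<\dim\pi\le\dim\rho$, so $\rho$ does not divide $\pi^+$. It therefore divides $Z_E/\pi$. But then $A$ and $D$ vary on different factors of $Z_E$, although $A\subseteq D$. This contradicts (R2) and proves the claim.

The Newton polytope of $\pi$ has positive dimension and is a Minkowski summand of the convex hull of $E$. Each of its edges is thus parallel to an edge of the hull of $E$, which is a face of the hull of $X$. Such an edge has the required property. □

**Theorem 6.7** *A family with finite support that satisfies (6.3) is a coin family.*

**Proof:** We use induction on $d$, the case $d=0$ being trivial. Let $x$ and $y$ be the endpoints of the edge from Lemma 6.6. Let all other weights tend to zero, keeping $p_x$ and $p_y$ arbitrary. Then (6.3) becomes
$$p_x=p_x^{\,\alpha}(p_x+p_y)^\beta,\qquad\alpha=\sum_{E\ni x,\ E\not\ni y}k_E,\qquad\beta=\sum_{E\ni x,y}k_E.$$
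Hence $\alpha=1$. No junction separates $x$ from $y$, and every facet event has exponent one. So exactly one facet event $A$ contains $x$ but not $y$. Likewise, exactly one facet event $B$ contains $y$ but not $x$.

Put $\delta=y-x$. Adding $\delta$ lowers $1_A$ by one, raises $1_B$ by one, and leaves all other facet functions unchanged. The events $A$ and $B$ are disjoint: for $v\in A\cap B$, both $v+\delta$ and $v-\delta$ would lie in the hull, so $v$ would not be a vertex. By the second consequence above, adding $\delta$ maps $A$ into $B$, and subtracting $\delta$ maps $B$ into $A$. Therefore
$$X=X'\cup(A+\delta),\qquad\text{where }X'=X\setminus B\supseteq A.$$

The set $X'$ consists of the points on a facet, so by induction it has the form $X_{d-1}$ in suitable coordinates. Extend these $d-1$ coordinates to be constant along $\delta$, and take $1_B$ as the last coordinate. Then $X=X_d$, where $e_d$ is the indicator of $A$ on $X'$. We have already seen that the counting measure generates the family. □

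Lemmas 6.2 and 6.4 and Theorem 6.7 show that (d) implies (e). This completes the proof of Theorem 2.2.

## 7 Conclusion

We have shown that a plug-in algorithm that learns can have a permutation invariant total loss exactly when the forward algorithm already has one. The same families are the only ones in which predicting inside the family attains $\frac d2\ln T$, and the only ones in which Bayesian averaging over an open set of parameters can stay inside the family. In every other family the optimal coefficient requires predictions from outside the family.

Two questions remain. First, Theorem 4.1 allows the algorithm to know $T$, but Theorem 5.2 uses invariance at every horizon. We do not know whether further families become possible when invariance is required only at one known horizon. Second, it would be interesting to find the analogous classification for regression, where the instances as well as the labels are permuted.

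## References

[AW99] K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *UAI*, 1999. arXiv:1301.6677. Journal version in *Machine Learning* 43, 2001.

[BGH+13] P. Bartlett, P. Grünwald, P. Harremoës, F. Hedayati and W. Kotłowski. Horizon-independent optimal prediction with log-loss in exponential families. *COLT*, 2013.

[BN78] O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

[CH92] G. Cooper and E. Herskovits. A Bayesian method for the induction of probabilistic networks from data. *Machine Learning* 9, 1992.

[DL93] A. P. Dawid and S. Lauritzen. Hyper Markov laws in the statistical analysis of decomposable graphical models. *Annals of Statistics* 21, 1993.

[DMS21] E. Duarte, O. Marigliano and B. Sturmfels. Discrete statistical models with rational maximum likelihood estimator. *Bernoulli* 27, 2021.

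[DY79] P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *Annals of Statistics* 7, 1979.

[FLR00] S. Fortini, L. Ladelli and E. Regazzini. Exchangeability, predictive distributions and parametric models. *Sankhyā A* 62, 2000.

[GdR05] P. Grünwald and S. de Rooij. Asymptotic log-loss of prequential maximum likelihood codes. *COLT*, 2005.

[GK10] P. Grünwald and W. Kotłowski. Prequential plug-in codes that achieve optimal redundancy rates even if the model is wrong. arXiv:1002.0757, 2010.

[GL95] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[GMS06] D. Geiger, C. Meek and B. Sturmfels. On the toric algebra of graphical models. *Annals of Statistics* 34, 2006.

[Grü07] P. Grünwald. *The Minimum Description Length Principle*. MIT Press, 2007.

[Huh14] J. Huh. Varieties with maximum likelihood degree one. *Journal of Algebraic Statistics* 5, 2014.

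[KT81] R. Krichevsky and V. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory* 27, 1981.

[LT26] T. Lee and W. Toner. Order-invariant online learning forces an exponential family. arXiv:2612.28764, 2026.

[Nak85] H. Nakajima. Affine torus embeddings which are complete intersections. *Tôhoku Mathematical Journal* 37, 1985.

[Ris96] J. Rissanen. Fisher information and stochastic complexity. *IEEE Transactions on Information Theory* 42, 1996.

[SA08] J. Q. Smith and P. Anderson. Conditional independence and chain event graphs. *Artificial Intelligence* 172, 2008.

[Tak76] K. Takeuchi. Distribution of informational statistics and a criterion of model fitting. *Suri-Kagaku* 153, 1976.

[VT68] H. L. Van Trees. *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

[WST95] F. Willems, Y. Shtarkov and T. Tjalkens. The context-tree weighting method: basic properties. *IEEE Transactions on Information Theory* 41, 1995.
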